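# A SHORT PROOF OF THE DUALITY THEORY FOR PROBLEMS WITH ESSENTIALLY UNCONSTRAINED DUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal, Barzilai and Charnes gave a complete duality theory for minimizing a closed, essentially smooth, strictly convex function on $R^n$ under linear equations, subject to an orthogonality condition. We prove their theory from one elementary lemma and a quadratic penalty, with no separation argument and no prior duality theorem. Under the same condition, the proof shows that primal feasibility is equivalent to dual boundedness without their assumption of a separable objective.

**Key Words:** Convex Programming, Duality, Legendre Function, Penalty Method

## 1. Introduction

Entropy minimization and several design problems lead to the program

$$\inf\{f(x): Ax=b\}, \tag{P}$$

where $f$ is closed, essentially smooth, and strictly convex on the interior of its domain. Ben-Tal, Barzilai and Charnes [3] related (P) to its dual (D) under an *orthogonality condition*: some gradient of $f$ is orthogonal to the null space of $A$. Under this condition their conclusions are as follows (the terms are defined in Section 2).

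1. (D) is essentially unconstrained.
2. The values of (P) and (D) are equal.
3. If (P) is consistent, its infimum is attained.
4. The supremum of (D) is attained exactly when (P) is superconsistent.
5. (P) is consistent exactly when (D) is bounded.

These are Theorems 4.4 and 5.1–5.3 of [3], where statement 5 is restricted to separable $f$. Those theorems also assert that the "if" part of statement 4 needs no orthogonality, and that an interior solution of (P) forces orthogonality.

The proofs in [3] rest on the Fenchel–Rockafellar duality theorem [13, §31], the conjugacy theorem for Legendre functions [13, §26], and Farkas' lemma. Later treatments of Bregman projections draw on the same conjugacy theory [2], [9, §2]. One can instead work with the biconjugate and the subgradients of the value function, as is done for integral functionals in [5]. Each route is short only after theorems based on separation have been granted.

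In this paper we prove all the assertions above, for separable and nonseparable $f$ alike, from the gradient inequality and the Weierstrass theorem. A single identity, (5.1), gives statements 2, 3 and 5 together, with no case analysis of the domain of $f$. The primal solution it produces then gives the necessity in statement 4 and locates the dual solutions for statement 1. We never need to know that the conjugate of $f$ is essentially smooth.

The individual devices are classical. The penalty is Courant's [4], and the multiplier update is that of Hestenes [7] and Powell [12]; see [11, §3]. McShane [10] used a penalty to prove the multiplier rule. Closest in method is the proof of linear programming duality by Korman, McCann and Seis [8], which also uses a quadratic penalty. Lemma 4.1 is a direct form of facts in [13, §§26–27]. The passage from growth at a minimizer to differentiability of the dual follows ideas of Asplund and Rockafellar [1] and Danskin [6]. Our contribution is the short argument that obtains the whole theory from these devices.

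## 2. The Problem and Its Dual

Let $F:R^n\to R\cup\{+\infty\}$ be convex, with $\operatorname{dom}F=\{x:F(x)<+\infty\}$. It is *essentially smooth* if $\operatorname{int}\operatorname{dom}F$ is nonempty, $F$ is differentiable there, and $\|\nabla F(x_i)\|\to\infty$ whenever interior points $x_i$ converge to a boundary point of $\operatorname{dom}F$. We call $F$ a *Legendre function* if it is also closed (lower semicontinuous) and strictly convex on $\operatorname{int}\operatorname{dom}F$. Adding a convex polynomial of degree at most two preserves these properties.

We use two facts.

- *The gradient inequality.* For interior $x$ and all $x'$, we have $F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle$. Thus critical points are minimizers.
- *The Weierstrass theorem.* A closed function attains its infimum on a nonempty compact set. It does so on a nonempty closed set if it is *coercive*, that is, tends to $+\infty$ as $\|x\|\to\infty$.

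Throughout, $f$ is a Legendre function, $C=\operatorname{int}\operatorname{dom}f$, $A$ is a real $m\times n$ matrix, and $b\in R^m$. Problem (P) is *consistent* if $Ax=b$ has a solution in $\operatorname{dom}f$, and *superconsistent* if it has one in $C$. Put

$$L(x,y)=f(x)+\langle y,b-Ax\rangle,\qquad h(y)=\inf_x L(x,y)=\langle b,y\rangle-f^*(A^Ty),$$

where $f^*(u)=\sup_x\{\langle u,x\rangle-f(x)\}$. Each $L(\cdot,y)$ is a Legendre function, and $h(y)<+\infty$ for all $y$. The dual problem is

$$\sup\{h(y):y\in R^m\}. \tag{D}$$

Write $p$ and $d$ for the values of (P) and (D). Since $L(x,y)=f(x)$ when $Ax=b$, we have $d\le p$.

Let $\operatorname{dom}h=\{y:h(y)>-\infty\}$. Following [3], (D) is *essentially unconstrained* if $\operatorname{int}\operatorname{dom}h$ is nonempty, $h$ is continuously differentiable there, and the solutions of (D) are exactly the critical points of $h$ in that interior.

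The *orthogonality condition* asks for $x_0\in C$ with $\nabla f(x_0)\perp N(A)$, the null space of $A$. Since $N(A)^\perp$ is the range of $A^T$, it reads

$$\nabla f(x_0)=A^Ty_0\quad\text{for some } x_0\in C,\ y_0\in R^m. \tag{2.1}$$

In that case $x_0$ minimizes $L(\cdot,y_0)$, and $h(y_0)$ is finite.

## 3. Two Examples

**Example 1.** Let $f(x)=-\sqrt{1-\|x\|^2}$ on the closed unit ball, with the constraint $x_1=b$. Then $h(y)=by-\sqrt{1+y^2}$. Condition (2.1) holds with $x_0=0$, $y_0=0$. For $n\ge2$ the objective is not separable.

**Example 2.** Let $f(x)=-\log x$ for $x>0$, with the constraint $x=0$. Then $h(y)=1+\log(-y)$ for $y<0$. Condition (2.1) holds with $x_0=1$, $y_0=-1$. The problem is inconsistent, although the system $x=0$, $x\ge0$ is solvable. Farkas' lemma, as applied in [3], therefore does not detect this case.

## 4. The Dual Objective Function

Our only lemma describes a Legendre function that has a minimizer.

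**Lemma 4.1:** *Let $\bar x$ minimize a Legendre function $F$. Then:*

*(a) $\bar x\in\operatorname{int}\operatorname{dom}F$, $\nabla F(\bar x)=0$, and $\bar x$ is the only minimizer.*

*(b) For each $r>0$ there is $\varepsilon>0$ such that*

$$F(x)\ge F(\bar x)+\varepsilon\|x-\bar x\|\quad\text{whenever }\|x-\bar x\|\ge r.$$

*In particular, $F$ is coercive.*

**Proof.** (a) Take a closed ball in $\operatorname{int}\operatorname{dom}F$, with center $z$ and radius $\rho>0$, and let $M$ be the maximum of $F$ on it. For $0<t\le1$ put $x_t=(1-t)\bar x+tz$. If $\|w\|\le\rho$, convexity and $F(\bar x)\le F(x_t)$ give

$$F(x_t+tw)\le(1-t)F(\bar x)+tM\le F(x_t)+t\,(M-F(\bar x)).$$

The first inequality shows that $x_t$ is interior. The gradient inequality then gives $\langle\nabla F(x_t),w\rangle\le M-F(\bar x)$ for all such $w$, so

$$\rho\,\|\nabla F(x_t)\|\le M-F(\bar x).$$

Thus the gradients stay bounded as $x_t\to\bar x$, and $\bar x$ cannot be a boundary point. It is therefore interior and critical. Since every minimizer is interior, strict convexity gives uniqueness.

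(b) By uniqueness and the Weierstrass theorem, there is $\varepsilon>0$ with $F\ge F(\bar x)+\varepsilon r$ on the sphere $\|x-\bar x\|=r$. Convexity along rays from $\bar x$ extends this to the stated inequality. □

Let $\Omega$ be the set of $y$ for which $L(\cdot,y)$ has a minimizer. By the lemma, this minimizer is unique and lies in $C$; call it $x(y)$.

**Theorem 4.2:** *If (2.1) holds, then $\operatorname{int}\operatorname{dom}h=\Omega\ne\emptyset$, and $h$ is continuously differentiable on $\Omega$, with $\nabla h(y)=b-Ax(y)$.*

**Proof.** Fix $y\in\Omega$ and $r>0$, and take $\varepsilon$ from Lemma 4.1(b) for $L(\cdot,y)$. If $\|A^T(y'-y)\|<\varepsilon$ and $\|x-x(y)\|\ge r$, then

$$L(x,y')-L(x(y),y')=L(x,y)-h(y)-\langle A^T(y'-y),\,x-x(y)\rangle>0 .$$

So a minimizer of $L(\cdot,y')$ on the closed ball of radius $r$ about $x(y)$ is a global minimizer. Hence $\Omega$ is open and $x(\cdot)$ is continuous.

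For $y,y'\in\Omega$, the inequalities $h(y)\le L(x(y'),y)$ and $h(y')\le L(x(y),y')$ read

$$\langle y'-y,\,b-Ax(y')\rangle\le h(y')-h(y)\le\langle y'-y,\,b-Ax(y)\rangle. \tag{4.1}$$

With the continuity of $x(\cdot)$, this proves continuous differentiability and the gradient formula.

We now have $y_0\in\Omega\subset\operatorname{int}\operatorname{dom}h$. Conversely, if $y\in\operatorname{int}\operatorname{dom}h$, we can write $y=ty_0+(1-t)y'$ with $y'\in\operatorname{dom}h$ and $0<t<1$. Then

$$L(\cdot,y)\ge tL(\cdot,y_0)+(1-t)h(y').$$

The right side is coercive by Lemma 4.1(b), so $y\in\Omega$. □

## 5. Duality Theory

The first result contains Theorems 5.1 and 5.3 of [3].

**Theorem 5.1:** *If (2.1) holds, then $p=d$. Moreover, (P) is then consistent if and only if $d<+\infty$, and in that case its infimum is attained. Conversely, if the infimum is attained at a point of $C$, then (2.1) holds.*

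**Proof.** Assume (2.1). If $d=+\infty$, then $p=+\infty$ and (P) is inconsistent. Suppose $d<+\infty$. By Lemma 4.1(b), $L(\cdot,y_0)$ is coercive. So for $k=1,2,\dots$ the Legendre function

$$L(x,y_0)+\tfrac k2\|b-Ax\|^2$$

has a minimizer $x_k$. By Lemma 4.1(a), $x_k$ is a critical point, which means that

$$\nabla f(x_k)=A^Ty_k,\qquad\text{where } y_k=y_0+k(b-Ax_k).$$

Thus $x_k$ minimizes $L(\cdot,y_k)$, and

$$L(x_k,y_0)+k\|b-Ax_k\|^2=L(x_k,y_k)=h(y_k)\le d. \tag{5.1}$$

It follows that $L(x_k,y_0)\le d$, so the $x_k$ are bounded, and that $k\|b-Ax_k\|^2\le d-h(y_0)$, so $Ax_k\to b$. A cluster point $\bar x$ therefore satisfies $A\bar x=b$. Since $f$ is closed,

$$f(\bar x)=L(\bar x,y_0)\le d\le p\le f(\bar x).$$

Hence (P) is consistent, $\bar x$ solves it, and $p=d$.

For the converse, let $\bar x\in C$ solve (P). For $w\in N(A)$, the function $t\mapsto f(\bar x+tw)$ is least at $t=0$, so $\langle\nabla f(\bar x),w\rangle=0$. □

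We turn to dual attainment, which is Theorem 5.2 of [3].

**Theorem 5.2:** *If (P) is superconsistent, the supremum of (D) is attained (trivially so if $h\equiv-\infty$). Conversely, if (2.1) holds and $\bar y$ solves (D), then (P) is superconsistent and $\bar y\in\Omega$.*

**Proof.** Let $z\in C$ satisfy $Az=b$, and let $f\le M$ on a closed ball of radius $\rho>0$ about $z$. Then $h(y)=H(A^Ty)$, where

$$H(u)=\inf_w\{f(z+w)-\langle u,w\rangle\}\le M-\rho\|u\|. \tag{5.2}$$

As an infimum of affine functions, $H$ is upper semicontinuous. By (5.2) and the Weierstrass theorem, it attains its supremum on the range of $A^T$.

Conversely, assume (2.1) and let $\bar y$ solve (D). Then $d=h(\bar y)<+\infty$, so Theorem 5.1 supplies a solution $\bar x$ of (P), and

$$L(\bar x,\bar y)=f(\bar x)=d=h(\bar y).$$

Thus $\bar x$ minimizes $L(\cdot,\bar y)$. This gives $\bar y\in\Omega$, and Lemma 4.1(a) gives $\bar x\in C$. □

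Theorem 4.4 of [3] now follows.

**Theorem 5.3:** *If (2.1) holds, then (D) is essentially unconstrained.*

**Proof.** Theorem 4.2 gives the nonempty interior $\Omega$ and the smoothness of $h$. By Theorem 5.2, every solution of (D) lies in $\Omega$, and so is critical. The right inequality in (4.1) holds for every $y'\in R^m$, so every critical point is a solution. □

Theorem 4.4 of [3] does not mention closedness, and Theorem 5.3 does not need it. Indeed, the lower semicontinuous hull of a proper convex function $f$ is closed and convex, has the same conjugate, and agrees with $f$ on $C$; its domain has the same interior and boundary [13, Theorems 6.3, 7.4, 12.2]. Replacing $f$ by this hull changes neither the other hypotheses nor (D).

This completes the proof of the theory. Two further facts arise in the proofs of [3], though not in its theorem statements. They too follow by our method.

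**Remark 5.4.** *Under (2.1), $-h$ is essentially smooth.* Let $y_j\in\Omega$ converge to $y$, put $x_j=x(y_j)$, and suppose that $\nabla h(y_j)=b-Ax_j$ is bounded. Then

$$L(x_j,y_0)\le L(x_0,y_j)+\langle y_0-y_j,\,b-Ax_j\rangle$$

is bounded above, so the $x_j$ have a cluster point. By closedness this point minimizes $L(\cdot,y)$. Hence $y\in\Omega$, and $y$ is not a boundary point of $\operatorname{dom}h$.

**Remark 5.5.** *Superconsistency gives $p=d$ even without (2.1).* We may assume that $p$ is finite. The Legendre function $f+\|\cdot\|^2/k$ is coercive, since $f$ lies above a tangent plane. It therefore has a critical point and satisfies (2.1). Let $H_k$ be its function (5.2). By Theorems 5.1 and 5.2, the nested compact sets $\{u\in\operatorname{range}A^T:H_k(u)\ge p\}$ are nonempty. At a common point $u$ we get $d\ge H(u)=\inf_kH_k(u)\ge p$.

## 6. The Examples Revisited

Under (2.1), Theorems 5.1 and 5.2 leave exactly three states. Example 1 exhibits each of them.

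| State of (P) | Conclusion | Example 1 |
|---|---|---|
| superconsistent | $p=d$ finite, both attained | $-1<b<1$ |
| consistent, not superconsistent | $p=d$ finite, only $p$ attained | $b=\pm1$ |
| inconsistent | $p=d=+\infty$ | $b<-1$ or $b>1$ |

Example 2 is in the third state. The penalty construction gives $y_k=-\tfrac12\left(1+\sqrt{1+4k}\right)$, and $h(y_k)\to+\infty$. The dual objective grows only logarithmically here, yet the construction detects its unboundedness with no special treatment.
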